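# Transaction Costs Do Not Slow Learning: Logarithmic Regret against the Optimal Trading Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor who trades $n$ assets for free, in an i.i.d. market with unknown law, can come within $O(n\log T)$ of the optimal expected log-wealth over $T$ days. Under proportional transaction costs, the optimal policy is no longer a fixed portfolio. It is a feedback law given by a dynamic program. For three or more assets its growth rate was known to be attainable in the limit, but to our knowledge no rate was available.

We show that the minimax regret against *all* trading strategies that know the law is $\Theta(n\log(T/n))$, the same order as without costs. The result makes no assumption on the law and holds uniformly over commissions up to $1/2$. It has no individual-sequence counterpart: with four assets and any positive commission, regret against the family of optimal policies is linear on some sequence. The upper bound is information-theoretic, and its strategy is not computationally efficient.

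## 1 Introduction

When returns are i.i.d. and trading is free, expected log-wealth is maximized by holding the same portfolio every day (Kelly, 1956). Learning to invest then means learning one point of the simplex. The universal portfolio of Cover (1991) does so with regret $O(n\log T)$, and this guarantee holds on every sequence of returns.

A commission turns investment into a control problem, because today's holdings determine which trades are worthwhile tomorrow. The optimal policy typically lets the portfolio drift inside a *no-trade region* and intervenes when it leaves. For two assets this region is an interval, and one can mix over its endpoints (Iyengar, 2005). For more assets its boundary is an unknown surface that depends on the whole law of the returns. One might therefore expect a nonparametric learning rate that deteriorates with $n$. We show that the frictionless rate survives.

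**Our Setting.** Fix $n\ge2$ assets, a known horizon $T$, and a commission $c\in[0,1/2]$. Selling one dollar of an asset yields $1-c$ dollars to spend on others. Thus holdings $y\in\mathbb R^n_+$ can be reached from holdings $h$ when $\sum_j(y_j-h_j)_+\le(1-c)\sum_j(h_j-y_j)_+$. Equivalently, $y$ lies in

$$
\mathcal R(h):=\{y\ge0:\ \langle q,y\rangle\le\langle q,h\rangle\ \text{ for all } q\in Q\},\qquad Q:=[1-c,1]^n. \tag{1.1}
$$

A *strategy* starts from some $y_1$ in the simplex $\Delta_n$. On day $t$ it observes a nonzero return vector $r_t\in\mathbb R^n_+$, and its holdings become the coordinatewise product $h_t=y_t\circ r_t$. It then chooses $y_{t+1}\in\mathcal R(h_t)$, using the past returns and possibly private randomness. Its final wealth is $S_T=\langle y_T,r_T\rangle$.

Rescaling $r_t$ multiplies the wealth of every strategy by the same number, so we normalize $\max_j r_{t,j}=1$. The returns are i.i.d. from an unknown law $P$, and we measure

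$$
\mathrm{Regret}_T(\mathsf{alg};P):=\sup_\pi\ \mathbb E_P\log S_T^\pi-\mathbb E_P\log S_T^{\mathsf{alg}}. \tag{1.2}
$$

The supremum is over all strategies, which pay the same commission and may depend on $P$. We place no condition on $P$. Returns may vanish, assets may be nearly identical, and the optimally controlled portfolio may mix arbitrarily slowly.

### 1.1 Our Contributions

Our main result determines the minimax value of (1.2) up to a universal constant.

**Theorems 3.1 and 3.2 (informal).** *For every $c\in[0,1/2]$ and $T\ge35n$, the minimax regret is $\Theta(n\log(T/n))$.*

The classical proofs for $c=0$ and for $n=2$ first compete on every sequence with a family of optimal or nearly optimal policies, and then specialize to i.i.d. returns. That approach fails in general.

**Theorem 3.3 (informal).** *Let $n=4$ and $c>0$. For every strategy there are a sequence of returns and a law $P$ such that, on this sequence, every optimal policy for $P$ outperforms the strategy by a factor $e^{\Omega(T)}$.*

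**Technical Contributions.** We deduce the upper bound from a statement about growth problems with finitely many states.

**Theorem 2.1 (informal).** *Consider a growth problem with $N$ states, i.i.d. inputs and bounded switching costs. A learner who may divide wealth among the states has regret $O(\log N+\log T)$ against the best feedback law.*

With input alphabet $\mathcal A$ there are $N^{N|\mathcal A|}$ deterministic feedback laws, so the usual mixture bound is $N|\mathcal A|\log N$. Two observations remove the factor $N|\mathcal A|$.

First, a Bayesian learner can imitate an informed trader while paying, each day, only for the information that the trader's *present* state carries about the next return. There is no separate charge for movement. Second, if the learner discards a suitable part of its data, these daily charges telescope.

### 1.2 Prior Work

Without costs, the optimal regret against constant rebalanced portfolios is of order $n\log T$ (Cover, 1991; Ordentlich and Cover, 1998), and it can be attained efficiently (Kalai and Vempala, 2002; Jézéquel et al., 2022). Blum and Kalai (1999) extended Cover's bound to commissions by dividing wealth among sub-accounts, a device we also use. Their benchmark still rebalances to a fixed portfolio every day, which can fall short of the benchmark in (1.2) by $\Omega(T)$ (Remark 5.1).

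For a known law, no-trade regions go back to Magill and Constantinides (1976) and Davis and Norman (1990); see Guasoni and Muhle-Karbe (2012) for a survey. Three works on unknown laws are closest to ours:

- Iyengar and Cover (2000) treat horse races, where one asset pays off each day.
- Iyengar (2005) treats two assets.
- Györfi and Walk (2012) give data-driven strategies that attain the optimal growth rate asymptotically in Markov markets with many assets.

Our analysis borrows several ideas. Barron and Cover (1988) bounded the value of side information in frictionless markets by mutual information, and Permuter et al. (2011) gave a causal version. Replacing a process by a Markov process with the same marginals is due to Derman and Strauch (1966). Bounding Bayesian regret by the entropy of the optimal action and then invoking minimax duality follows Russo and Van Roy (2016) and Bubeck et al. (2015). Averaging over the number of conditioning variables appears in Montanari (2008) and Raghavendra and Tan (2012), and Sharan et al. (2018) telescope information over window lengths.

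### 1.3 Organization and Notation

Section 2 introduces finite-state growth problems and states Theorem 2.1. Section 3 reduces trading to them and states the main results. Section 4 proves Theorem 2.1, and Section 5 proves the two lower bounds.

Logarithms are natural unless marked otherwise. We write $H$ for entropy, $I$ for mutual information, $e_j$ for a standard basis vector, and $r_{s:t}$ for $(r_s,\dots,r_t)$.

## 2 Fast Rates for Finite-State Growth Problems

### 2.1 Finite-State Growth

Let $\mathcal X$ be a set of $N$ states and $\mathcal A$ a finite alphabet of inputs. A dollar that sits in state $x$, receives input $r$, and then moves to state $x'$ is multiplied by $e^{g(x,r,x')}$, where $g$ is a known real-valued function.

**Assumption 1.** For some $\kappa\ge0$ and all $x,r,x',x''$, we have $|g(x,r,x')-g(x,r,x'')|\le\kappa$.

The benchmark is the usual linear program for average reward.

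**Definition 2.1 (Optimal growth rate).** For a law $P$ on $\mathcal A$, let $\gamma(P)$ be the maximum of $\mathbb E\,g(X,R,X')$ over joint laws in which $R\sim P$ is independent of $X$, and $X'$ has the same law as $X$.

A maximizer specifies a distribution $\nu_P$ of $X$ and a feedback kernel $K_P(x'\mid x,r)$. The chain driven by $K_P$ and i.i.d. inputs from $P$ leaves $\nu_P$ invariant.

### 2.2 Splitting Rules

**Definition 2.2.** A *splitting rule* $\rho$ assigns to each $r_{1:T}$ a probability distribution $\rho(\cdot\mid r_{1:T})$ on paths $x_{1:T+1}$. For every $t$, the marginal of $x_{1:t}$ must depend only on $r_{1:t-1}$. The wealth of the rule is

$$
W_\rho(r_{1:T}):=\sum_{x_{1:T+1}}\rho(x_{1:T+1}\mid r_{1:T})\exp\Big(\sum_{t=1}^T g(x_t,r_t,x_{t+1})\Big).
$$

Any causal sequence of transition kernels defines a splitting rule. The rules form a polytope, on which $W_\rho$ is linear and bounded away from zero. Our learner uses

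$$
\rho^\star\in\arg\max_\rho\ \inf_P\ \big\{\mathbb E_P\log W_\rho-T\gamma(P)\big\}. \tag{2.1}
$$

The objective is concave and upper semicontinuous, so a maximizer exists.

### 2.3 Guarantee for Splitting Rules

**Theorem 2.1.** *Under Assumption 1, for every law $P$ on $\mathcal A$,*

$$
\mathbb E_P\log W_{\rho^\star}\ \ge\ T\gamma(P)-3\log N-\kappa(3\log_2T+1).
$$

The bound involves neither the size of the alphabet, nor the range of $g$, nor a mixing time.

### 2.4 Proof Sketch

By duality, we may assume that $P$ is drawn from a known prior. Let $X_t$ be the state of an informed trader who runs $K_P$. The learner moves money from $x$ to $x'$ according to the posterior probability that this trader, if at $x$, moves to $x'$. We show that the resulting loss on day $t$ is at most $I(X_t;r_t\mid\text{data})$.

If $X_t$ were constant in time, these terms would sum to at most $\log N$ by the chain rule. Here $X_t$ changes and depends on the data, so that argument does not apply.

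We therefore give past returns two roles. The informed trader reads some of them, while the others are held out. Given $P$, the return $r_t$ is indistinguishable from one more held-out sample. The charges then telescope in the *number of held-out samples*, and stationarity lets us add the resulting bounds over time.

## 3 From Finite-State Growth to Trading

### 3.1 Preliminaries

For $x,x'\in\Delta_n$, the largest $G$ with $Gx'\in\mathcal R(x\circ r)$ is

$$
G(x,r,x'):=\min_{q\in Q}\frac{\langle q,x\circ r\rangle}{\langle q,x'\rangle}.
$$

Since $Q\subseteq[1-c,1]^n$ contains the all-ones vector,

$$
(1-c)\langle x,r\rangle\le G(x,r,x')\le\langle x,r\rangle. \tag{3.1}
$$

Assume $T\ge2n$. Let $\mathcal X$ consist of the portfolios whose weights are *positive* multiples of $1/T$. Then $N=\binom{T-1}{n-1}\le(eT/n)^n$.

Let $\check r$ be $r$ with each entry rounded down to a multiple of $1/(4T^2)$. Its largest entry is still $1$. Let $\mathcal A$ be the set of rounded vectors and $\check P$ the law of $\check r$.

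On $\mathcal X\times\mathcal A\times\mathcal X$, put $g:=\log G$. By (3.1), $g$ is finite and satisfies Assumption 1 with $\kappa=\log\frac1{1-c}\le\log2$.

### 3.2 The Reduction

**Lemma 3.1.** *Every splitting rule $\rho$ yields a trading strategy with $S_T\ge W_\rho(\check r_{1:T})$ on every sequence.*

*Proof.* On day $t$, keep one account for each path $x_{1:t}$, with holdings

$$
\rho(x_{1:t}\mid\check r_{1:t-1})\exp\Big(\sum_{s<t}g(x_s,\check r_s,x_{s+1})\Big)\,x_t .
$$

After day $t$, divide this account among the extensions $x_{1:t+1}$ in proportion to $\rho(x_{1:t+1}\mid\check r_{1:t})$. Each part can reach its prescribed holdings, because

$$
G(x_t,\check r_t,x_{t+1})\,x_{t+1}\in\mathcal R(x_t\circ\check r_t)\subseteq\mathcal R(x_t\circ r_t).
$$

The constraints (1.1) are linear in $(y,h)$, so the total holdings $y_t$ satisfy $y_{t+1}\in\mathcal R(y_t\circ r_t)$. Finally, $S_T\ge\|y_{T+1}\|_1=W_\rho$. ∎

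**Lemma 3.2.** *Every strategy $\pi$ satisfies $\mathbb E_P\log S_T^\pi\le T\gamma(\check P)+3n+2$.*

*Proof.* We may assume that $S_T^\pi>0$ almost surely. Put $x_t=y_t/\|y_t\|_1$ for $t\le T$, and let $x_{T+1}$ be an independent copy of $x_1$. By the definition of $G$, and by (3.1) on the last day,

$$
\log S_T^\pi\le\kappa+\sum_{t=1}^T\log G(x_t,r_t,x_{t+1}). \tag{3.2}
$$

Let $\delta=n/T\le1/2$. For $x\in\Delta_n$, the integers $\lfloor(T-n)x_j\rfloor+1$ sum to at most $T$. Adding the remainder to the first of them and dividing by $T$ gives $\tilde x\in\mathcal X$ with $\tilde x\ge(1-\delta)x$.

For $q\in Q$ we have $\langle q,x'\rangle\ge\frac12$ and $\langle q,\tilde x\circ r\rangle\ge\frac1{2T}$. Hence

$$
\langle q,\tilde x'\rangle\le(1-\delta)\langle q,x'\rangle+\delta\le(1+\delta)\langle q,x'\rangle,
$$

$$
\langle q,\tilde x\circ\check r\rangle\ge\langle q,\tilde x\circ r\rangle-\tfrac1{4T^2}\ge\big(1-\tfrac1{2T}\big)(1-\delta)\langle q,x\circ r\rangle .
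$$

Since $\log\frac{1+\delta}{1-\delta}\le3\delta$, it follows that

$$
\log G(x,r,x')\le g(\tilde x,\check r,\tilde x')+(3n+1)/T. \tag{3.3}
$$

Now let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of everything else. Then $\check r_\tau\sim\check P$ is independent of $\tilde x_\tau$, and $\tilde x_{\tau+1}$ has the same law as $\tilde x_\tau$. So $\mathbb E\,g(\tilde x_\tau,\check r_\tau,\tilde x_{\tau+1})\le\gamma(\check P)$ by Definition 2.1. Combine this with (3.2) and (3.3). ∎

### 3.3 Guarantees for Trading

**Theorem 3.1 (Upper bound).** *Let $c\in[0,1/2]$ and $T\ge2n$. The strategy $\mathsf{alg}$ obtained from (2.1) through Lemma 3.1 satisfies, for every law $P$,*

$$
\mathrm{Regret}_T(\mathsf{alg};P)\le3n\log\frac{eT}{n}+3n+3\log T+3 .
$$

*Proof.* Apply Theorem 2.1 to $\check P$, with $\log N\le n\log(eT/n)$ and $\kappa\le\log2$. Then use Lemmas 3.1 and 3.2. ∎

**Theorem 3.2 (Lower bound).** *For every $c\in[0,1/2]$ and every strategy $\mathsf{alg}$,*

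$$
\sup_P\mathrm{Regret}_T(\mathsf{alg};P)\ge\frac{n-1}2\log\frac{T}{2\pi e(n-1)} .
$$

For $T\ge35n$, both bounds are $\Theta(n\log(T/n))$.

Our last result concerns optimal policies run on arbitrary sequences. For a finitely supported $P$, define

$$
V_0(h)=\log\|h\|_1,\qquad F_k(y)=\mathbb E_{r\sim P}V_{k-1}(y\circ r),\qquad V_k(h)=\max_{y\in\mathcal R(h)}F_k(y).
$$

A *$P$-optimal policy* starts at a maximizer of $F_T$ on $\Delta_n$. With $k$ days left and holdings $h$, it trades to a maximizer of $F_k$ on $\mathcal R(h)$.

**Theorem 3.3 (No individual-sequence version).** *Let $n=4$, $c\in(0,1/2]$ and $T$ be even. For every strategy $\mathsf{alg}$ there are a sequence $r_{1:T}$ and a finitely supported law $P$ such that, on this sequence, every $P$-optimal policy $\pi$ has*

$$
\log S_T^\pi-\mathbb E\log S_T^{\mathsf{alg}}\ge\frac{\log2}{12}\,T-1 .
$$

*The expectation is over the randomness of $\mathsf{alg}$.*

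### 3.4 Discussion of Results

When $c=0$, every law has an optimal policy that is a constant rebalanced portfolio. The stochastic and individual-sequence problems then both have regret of order $n\log T$. Any positive commission separates them: the first keeps its rate, while the second admits no sublinear regret.

The proof of Theorem 3.1 uses only that $Q$ is a compact subset of $[1/2,1]^n$ containing the all-ones vector. It therefore also covers commissions that differ across assets.

## 4 Proof of Logarithmic Regret (Theorem 2.1)

### 4.1 Paying Only for the Present State

**Lemma 4.1.** *Let $D,X_1,R_1,\dots,X_\ell,R_\ell,X_{\ell+1}$ be finitely valued random variables with any joint law, where $X_t\in\mathcal X$ and $R_t\in\mathcal A$. Write $\mathcal F_t=(D,R_{1:t})$. There is a splitting rule of horizon $\ell$, chosen as a function of $D$, whose wealth $W$ on $R_{1:\ell}$ satisfies*

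$$
\mathbb E\log W\ge\sum_{t=1}^\ell\Big(\mathbb E\,g(X_t,R_t,X_{t+1})-I(X_t;R_t\mid\mathcal F_{t-1})\Big).
$$

*Proof.* Define

$$
a_t(x)=\Pr(X_t=x\mid\mathcal F_{t-1}),\qquad b_t(x)=\Pr(X_t=x\mid\mathcal F_t),
$$

$$
k_t(x'\mid x)=\Pr(X_{t+1}=x'\mid X_t=x,\ \mathcal F_t),
$$

choosing arbitrary distributions on null events. The rule starts from $a_1$ and uses the kernels $k_t$. Its wealth $w_t(x)$ in state $x$ at the start of day $t$ obeys

$$
w_1=a_1,\qquad w_{t+1}(x')=\sum_xw_t(x)\,k_t(x'\mid x)\,e^{g(x,R_t,x')}.
$$

By induction, $w_t(X_t)>0$ almost surely. Consider the potential

$$
\Psi_t=\mathbb E\log\frac{w_t(X_t)}{a_t(X_t)},\qquad\Psi_1=0.
$$

By Bayes' rule, $\Pr(X_t=x\mid X_{t+1}=x',\mathcal F_t)=b_t(x)k_t(x'\mid x)/a_{t+1}(x')$. Dropping the terms with $b_t(x)=0$ from the recursion therefore gives

$$
\frac{w_{t+1}(X_{t+1})}{a_{t+1}(X_{t+1})}\ge\mathbb E\left[\frac{w_t(X_t)}{b_t(X_t)}\,e^{g(X_t,R_t,X_{t+1})}\ \middle|\ X_{t+1},\mathcal F_t\right].
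$$

Take logarithms and expectations. Jensen's inequality yields

$$
\Psi_{t+1}\ge\Psi_t+\mathbb E\,g(X_t,R_t,X_{t+1})-\mathbb E\log\frac{b_t(X_t)}{a_t(X_t)}.
$$

The last expectation equals $I(X_t;R_t\mid\mathcal F_{t-1})$. Finally, Jensen's inequality conditional on $\mathcal F_\ell$ gives $\Psi_{\ell+1}\le\mathbb E\log\sum_xw_{\ell+1}(x)=\mathbb E\log W$. ∎

### 4.2 Telescoping the Information

Fix a finitely supported prior over laws on $\mathcal A$, and let $\Theta$ be drawn from it. Given $\Theta$, the inputs $r_1,r_2,\dots$ are i.i.d. with law $\Theta$.

We measure information in an auxiliary model. Given $\Theta$, let $(X_t,R_t)_{t\in\mathbb Z}$ be the stationary chain in which $R_t\sim\Theta$ is independent of $X_t$ and the past, $X_t\sim\nu_\Theta$, and $X_{t+1}\sim K_\Theta(\cdot\mid X_t,R_t)$. Let $R'_1,R'_2,\dots$ be further i.i.d. draws from $\Theta$, conditionally independent of the chain. Define

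$$
\phi(i,j):=H\big(X_0\mid R_{-i:-1},\,R'_{1:j}\big).
$$

This entropy does not condition on $\Theta$. It lies in $[0,\log N]$ and is nonincreasing in each argument.

Given $\Theta$, both $R_0$ and $R'_{j+1}$ have law $\Theta$ and are independent of $(X_0,R_{-i:-1},R'_{1:j})$. Exchanging one for the other does not change the joint law, so

$$
I\big(X_0;R_0\mid R_{-i:-1},R'_{1:j}\big)=\phi(i,j)-\phi(i,j+1). \tag{4.1}
$$

**Lemma 4.2.** *Let $1\le\ell\le m$ and $t_0\ge3m$. There is a splitting rule for days $t_0+1,\dots,t_0+\ell$, chosen as a function of $r_{1:t_0}$, whose wealth satisfies*

$$
\mathbb E\log W\ge\ell\,\mathbb E\gamma(\Theta)-\big(\phi(m,m)-\phi(2m,2m)\big).
$$

*Proof.* Start an informed trader on day $t_0-m+1$, in a state drawn afresh from $\nu_\Theta$, and let it follow $K_\Theta$ on the actual inputs. Its expected gain on each day is $\mathbb E\gamma(\Theta)$.

For $j\in\{m,\dots,2m-1\}$, apply Lemma 4.1 to this trader on days $t_0+1,\dots,t_0+\ell$, with

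$$
D=(r_{1:j},\ r_{t_0-m+1:t_0}).
$$

Since $j\le t_0-m$, the trader never reads $r_{1:j}$. At the start of the successive days of the epoch, it has read $i=m,\dots,m+\ell-1$ inputs. By stationarity, the information term for the day indexed by $i$ is exactly (4.1).

These terms are nonnegative, so their total is at most

$$
C_j:=\sum_{i=m}^{2m-1}\big(\phi(i,j)-\phi(i,j+1)\big).
$$

Averaging over $j$ and using monotonicity,

$$
\frac1m\sum_{j=m}^{2m-1}C_j=\frac1m\sum_{i=m}^{2m-1}\big(\phi(i,m)-\phi(i,2m)\big)\le\phi(m,m)-\phi(2m,2m).
$$

Choose a $j$ for which $C_j$ is at most this average. The choice depends on the prior but not on the data. ∎

### 4.3 Concluding the Bound

Divide time into epochs. Each of the first three days is its own epoch. Then, for $m=1,2,4,\dots$, take three epochs of length $m$, beginning after days $3m$, $4m$ and $5m$. Stop at day $T$. This creates at most $3\log_2T+2$ epochs.

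On each of the first three days, apply Lemma 4.1 with $D$ empty and a freshly started informed trader. By (4.1), the loss is at most $\phi(0,0)-\phi(0,1)\le\phi(0,0)-\phi(1,1)$. On the remaining epochs, apply Lemma 4.2. The losses sum to at most

$$
3\big(\phi(0,0)-\phi(1,1)\big)+3\sum_{m=1,2,4,\dots}\big(\phi(m,m)-\phi(2m,2m)\big)\le3\log N .
$$

Join consecutive epochs by replacing the last transition of one with the initial distribution of the next. By Assumption 1, each junction costs at most a factor $e^{\kappa}$ on every path. Thus, for every finitely supported prior, some splitting rule $\rho$ satisfies

$$
\mathbb E\big[\log W_\rho-T\gamma(\Theta)\big]\ge-B,\qquad B:=3\log N+\kappa(3\log_2T+1). \tag{4.2}
$$

It remains to remove the prior. For each $P$, the function $\rho\mapsto\mathbb E_P\log W_\rho-T\gamma(P)$ is concave and continuous on the compact polytope of rules. Let $\mathcal C_P$ be the closed set on which it is at least $-B$.

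Given finitely many laws, apply the concave–convex minimax theorem to the rules and the priors supported on those laws. By (4.2), the corresponding sets $\mathcal C_P$ have a common point. By compactness, all the sets $\mathcal C_P$ have a common point. Hence the value of (2.1) is at least $-B$. ∎

## 5 Proofs of the Lower Bounds

### 5.1 Horse Races (Theorem 3.2)

We reduce to the classical redundancy bound for memoryless sources. Let $r_t=e_{J_t}$, where the $J_t$ are i.i.d. from $\Theta$ and $\Theta$ is uniform on $\Delta_n$. By conditioning on its randomness, we may take the strategy to be deterministic.

From (1.1), a vector $y\ge0$ lies in $\mathcal R(e_i)$ exactly when $y_i+\sum_{j\ne i}y_j/(1-c)\le1$. So a strategy is the same as a sequence of sub-probability forecasts $p_t$, and

$$
\log S_T=\sum_{t=1}^T\log p_t(J_t)+\#\{t<T:J_{t+1}\ne J_t\}\cdot\log(1-c). \tag{5.1}
$$

The second term does not depend on the strategy, and an informed trader can use $p_t=\Theta$. The average regret is therefore at least $I(\Theta;J_{1:T})$.

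Put $d=n-1$. The first $d$ coordinates of $\Theta$ have differential entropy $-\log d!\ge-d\log d$. The empirical frequencies estimate them with total mean squared error at most $1/T$. By the Gaussian maximum-entropy bound, their conditional differential entropy given $J_{1:T}$ is at most $\frac d2\log\frac{2\pi e}{dT}$. Subtracting gives $I(\Theta;J_{1:T})\ge\frac d2\log\frac T{2\pi ed}$. ∎

**Remark 5.1.** Take two equally likely horses and $c>0$. Rebalancing to a fixed portfolio $x$ corresponds in (5.1) to forecasts with odds $(1-c)x_1:x_2$ after horse 1 wins, and $x_1:(1-c)x_2$ after horse 2 wins. These odds cannot both be even, so the best constant rebalanced portfolio has regret $\Omega(T)$.

### 5.2 Individual Sequences (Theorem 3.3)

We use two nearly identical assets. An optimal policy is almost indifferent between them, so a small perturbation of the law can make its choice depend arbitrarily on its other holdings. In this subsection returns are not normalized, which affects neither the optimal policies nor ratios of wealth.

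Call the assets $1,2,a,b$. For holdings $y$, write

$$
y_3=y_a+y_b,\qquad\bar y=(y_1,y_2,y_3),\qquad\theta(y)=(y_a-y_b)/y_3\in[-1,1].
$$

By (1.1), $\{\bar y:y\in\mathcal R(h)\}=\mathcal R(\bar h)$. If $h_a=h_b=0$, then every division of $y_3$ between $a$ and $b$ is feasible.

Let $u(\bar h)$ be the maximum of $\frac13\sum_{j=1}^3\log z_j$ over $z\in\mathcal R(\bar h)$. The maximizer $z(\bar h)$ is unique, and it is continuous and homogeneous in $\bar h\ne0$. Moreover, $|u(\bar h)-\log\|h\|_1|\le\log6$.

For $q\in Q$, the vector with entries $\langle q,\bar h\rangle/(3q_j)$ is optimal under the single constraint indexed by $q$. If it is feasible, it equals $z(\bar h)$. This verifies three cases:

1. If $\bar h=e_j$, then $z_j=\frac13$ and the other entries are $\frac{1-c}3$. Take $q_j=1-c$ and the other entries of $q$ equal to $1$.
2. If $\bar h=(\frac2{1-c},s,0)$ with $1\le s\le\frac1{1-c}$, then $z=(\frac1{1-c},s,1)$. Take $q=(1-c,1/s,1)$.
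3. If $\bar h=(0,h_2,h_3)$ with $\frac12\le h_2/h_3\le2$, then $u(\bar h)=\log(h_2+h_3)+\mathrm{const}$. Take $q=(1,1-c,1-c)$.

Fix $L=T/2$ distinct points $s_1,\dots,s_L\in[1,1+c/5]$. Below, $o(1)$ refers to $\varepsilon\to0$ with all other parameters fixed. It is uniform over days and over the choice of maximizers.

**Lemma 5.1.** *For every $\sigma\in\{\pm1\}^L$ and $\zeta>0$, there are finitely supported laws $P_\varepsilon$ such that every $P_\varepsilon$-optimal policy has the following properties.*

*(a) It starts with $\bar y=(\frac13,\frac13,\frac13)+o(1)$. From $h\in\Delta_4$ it trades to some $y$ with $\bar y=z(\bar h)+o(1)$, uniformly in $h$.*

*(b) If moreover $h_a=h_b=0$ and $y_2/y_3=s_l+o(1)$, then $\sigma_l\theta(y)\ge1-\zeta$ for small $\varepsilon$.*

*Proof.* Put $s_0=1-c$ and choose distinct $\lambda_0,\dots,\lambda_L\in[1.2,1.6]$. The matrix with entries $1/(1+\lambda_is_l)$ is a rescaled Cauchy matrix, hence invertible. So there are coefficients $\alpha_i$ for which

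$$
f(s):=\frac1{L+1}\sum_{i=0}^L\frac{\alpha_i}{1+\lambda_is}
$$

satisfies $f(s_0)=0$ and $f(s_l)=\sigma_l$ for $l\ge1$.

Let $\mu$ be uniform on the return vectors $(0,\lambda_i,1+\eta\alpha_i,1-\eta\alpha_i)$. Fix $\eta>0$ so small that, whenever $s=y_2/y_3\in[0.45,1.2]$, case 3 applies to $\overline{y\circ r}$ for every $r$ in the support of $\mu$, and Taylor expansion gives

$$
\mathbb E_\mu\,u(\overline{y\circ r})=\Gamma(\bar y)+\eta\,\theta(y)f(s)+\mathrm{err},\qquad|\mathrm{err}|\le\eta\zeta/8. \tag{5.2}
$$

Here $\Gamma$ depends only on $\bar y$. Define

$$
P_\varepsilon=(1-\varepsilon)\,\mathrm{Unif}\{e_1,e_2,e_a+e_b\}+\varepsilon\mu,
$$

and write $v_k(\theta)=V_k(0,0,\frac{1+\theta}2,\frac{1-\theta}2)$. Scaling the holdings by $\beta$ adds $\log\beta$ to $V_k$, so

$$
F_k(y)=\mathrm{const}+\frac{1-\varepsilon}3\Big(\sum_{j=1}^3\log y_j+v_{k-1}(\theta(y))\Big)+\varepsilon\,\mathbb E_\mu V_{k-1}(y\circ r). \tag{5.3}
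$$

Constants may depend on $k$ and $\varepsilon$, but not on holdings.

*Part (a).* We show by induction that $V_k(h)=u(\bar h)+\mathrm{const}+o(1)$, uniformly in $h$, for $1\le k\le T$. The induction hypothesis, or the formula for $V_0$ when $k=1$, has two consequences. The function $v_{k-1}$ is constant up to $o(1)$, and the last term of (5.3) is $\varepsilon\log(y_2+y_3)+\mathrm{const}+O(\varepsilon)$. Hence, for $\|y\|_1\le1$,

$$
F_k(y)\le\frac{1-\varepsilon}3\sum_{j=1}^3\log y_j+\mathrm{const}+o(1),
$$

with equality up to $o(1)$ when $\bar y=z(\bar h)$ and $h\in\Delta_4$. This proves the inductive claim. It also shows that every maximizer has $\frac13\sum_{j=1}^3\log y_j\ge u(\bar h)-o(1)$, and strong concavity then gives $\bar y=z(\bar h)+o(1)$. The same argument on $\Delta_4$ handles the first day.

*Part (b).* Let $\omega_k=\sup v_k-\inf v_k$, so that $\omega_0=0$. Suppose $y$ and $y'$ have $\bar y=\bar y'$ and $y_2/y_3=s_l+o(1)$ for some $l\ge0$. Then (5.2), (5.3) and the inductive claim give

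$$
F_k(y)-F_k(y')\le\frac{\omega_{k-1}}3+\varepsilon\eta\Big(\big(\theta(y)-\theta(y')\big)f(s_l)+\frac\zeta4+o(1)\Big). \tag{5.4}
$$

For $k=1$, this uses that $V_0-u$ is constant in case 3.

First take $h,h'$ with $\bar h=\bar h'=e_3$, and let $y$ be optimal from $h$. Choose $y'\in\mathcal R(h')$ with $\bar y'=\bar y$. By (a) and case 1, $y_2/y_3=s_0+o(1)$. Since $f(s_0)=0$, (5.4) gives $\omega_k\le\omega_{k-1}/3+\varepsilon\eta(\zeta/4+o(1))$. Thus $\omega_k\le\varepsilon\eta(3\zeta/8+o(1))$ for all $k\le T$.

Now let $h$ and $y$ be as in (b). Let $y'$ have $\bar y'=\bar y$ and $\theta(y')=\sigma_l$. It is feasible, so the left side of (5.4) is nonnegative. Dividing by $\varepsilon\eta$ gives $\sigma_l\theta(y)\ge1-3\zeta/8-o(1)$. ∎

**A random sequence.** Define a reference strategy $y^\circ$ by $\bar y^\circ_1=(\frac13,\frac13,\frac13)$ and $\bar y^\circ_{t+1}=z(\bar h^\circ_t)$. When it holds neither $a$ nor $b$, it buys equal amounts of them. Otherwise it uses any feasible division. For $l=1,\dots,L$, draw returns as follows.

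- On day $t=2l-1$, with probability $\frac12$ the return is the *cue*
$$\Big(\frac2{(1-c)y^\circ_{t,1}},\ \frac{s_l}{y^\circ_{t,2}},\ 0,\ 0\Big).$$
It is $e_2$ with probability $\frac16$, and $e_a+e_b$ with probability $\frac13$.
- On day $2l$, the return is $e_1$ or $e_2$ with probability $\frac13$ each. In the remaining case it is $e_a+e_b$, unless the previous return was a cue. After a cue it is $e_a$ or $e_b$ with equal probability, and we call the day a *test*.

The number $M$ of tests has mean $T/12$.

**No strategy beats the reference on average.** For any strategy, put $p_j=y_{t,j}/y^\circ_{t,j}$ and $Z_t=\frac13(p_1+p_2+p_3)$. Then $Z_1=1$.

The reference always trades according to case 1 or case 2. In both, the vector $(1/y^\circ_{t+1,j})_{j\le3}$ is proportional to an element of $Q$. By (1.1),

$$
Z_{t+1}\le\frac13\sum_{j=1}^3\frac{h_{t,j}}{y^\circ_{t+1,j}}.
$$

The right side equals $p_1$, $p_2$ or $p_3$ after the returns $e_1$, $e_2$ or $e_a+e_b$, respectively. It equals $\frac13(2p_1+p_2)$ after a cue. It averages to $p_3$ over the two outcomes of a test. So its conditional mean is $Z_t$ on both odd and even days.

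On day $T$ the right side equals $S_T/S^\circ_T$. Therefore $\mathbb E[S_T/S_T^\circ]\le1$, and Jensen's inequality gives

$$
\mathbb E\log S_T^{\mathsf{alg}}\le\mathbb E\log S^\circ_T. \tag{5.5}
$$

**Optimal policies beat the reference.** Fix a realization of the sequence. Set $\sigma_l=-1$ if the return on day $2l$ is $e_b$, and $\sigma_l=1$ otherwise. Take $P_\varepsilon$ from Lemma 5.1 and let $\pi$ be any $P_\varepsilon$-optimal policy.

By part (a) and induction on $t$, its holdings satisfy $\bar y_t=\Lambda_t(\bar y^\circ_t+o(1))$, where $\Lambda_1=1$ and the scalar $\Lambda_t$ changes only at tests. At a test on day $2l$, it is multiplied by $1+\sigma_l\theta(y_{2l})$. By case 2 and part (b), this factor is at least $2-\zeta$. Taking first $\zeta$ and then $\varepsilon$ small enough, we get

$$
\log S_T^\pi\ge\log S_T^\circ+M\log2-1
$$

for every such $\pi$.

By (5.5), some realization has $\log S^\circ_T+M\log2-\mathbb E\log S_T^{\mathsf{alg}}\ge\frac T{12}\log2$, where the expectation is now only over the randomness of $\mathsf{alg}$. This realization and its law $P_\varepsilon$ prove Theorem 3.3. ∎

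## 6 Conclusion

In i.i.d. markets, proportional transaction costs change the optimal policy from a single portfolio to a feedback law, yet the minimax regret remains $\Theta(n\log(T/n))$. Some stochastic assumption is necessary, since the same family of policies cannot be learned on individual sequences.

**Future Work.** For large $n$ and $T/n$, the leading constants in Theorems 3.1 and 3.2 differ by a factor of about six. We do not know whether the frictionless constant $(n-1)/2$ is the truth. Markov markets with finitely many observed regimes are a natural next case. There the number of samples from each regime depends on the data, so Lemma 4.2 does not apply directly.

**Open Question: Computation.** The program (2.1) has size exponential in $T$, so our result is purely statistical. It remains open whether logarithmic regret against the optimal policy can be achieved in time polynomial in $T$ for each fixed $n$.
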